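\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\b}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{The Complexity of Fully Symmetric Bayesian Cubature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $N$ points form $J$ fully symmetric sets, the weights and variance of the Bayes--Sard cubature method are known to be computable at cost $\mathcal{O}(J^3+JN)$.
We show that for every product kernel they can be computed exactly at cost $\mathcal{O}(J^3)+J^2N^{(\gamma+o(1))/\log\log N}$, uniformly in the dimension and the generators.
Here $\gamma<\log 2$ is the exponential growth rate of the arithmetic complexity of the permanent, and we prove that no smaller constant is possible for the Gaussian kernel.
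For products of half-integer Mat\'ern kernels and polynomial spaces of bounded degree, the dependence on $N$ is polylogarithmic.
The first bound extends, up to a logarithmic factor, to all continuous isotropic positive-definite kernels if an error $N^{-c}$ is allowed in the entries of the linear system.
Some such allowance is necessary, since exact computation from kernel evaluations alone can require $(J-1)N/2$ of them.

\medskip
\noindent\textbf{Keywords:} probabilistic numerics, Bayes--Sard cubature, fully symmetric sets, permanents, algebraic complexity
\end{abstract}

\section{Introduction}

Let $\nu$ be a Borel probability measure on a set $M\subset\R^m$, and suppose that the integral
\[
I(f^\dagger):=\int_M f^\dagger(\b{x})\,\mathrm{d}\nu(\b{x})
\]
is to be inferred from the values of $f^\dagger$ at $N$ points.
A Bayesian cubature method models the integrand by a Gaussian process and returns the conditional law of the integral; see \cite{Larkin1972,OHagan1991} and the survey \cite{Mahsereci2026}.
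The Bayes--Sard variant \cite{Karvonen2018c} adds a parametric trend, so that the resulting rule is exact on a prescribed space of polynomials.
In both cases the weights are defined by a dense linear system with at least $N$ unknowns.

Structure in the point set can make this system tractable.
There are fast algorithms specific to sparse grids \cite{Plumlee2014,Oettershagen2017} and to lattices \cite{Jagadeeswaran2019}.
A flexible alternative is to take any union of $J$ orbits under coordinate permutations and sign changes.
For such points Karvonen and S\"arkk\"a \cite{Karvonen2018} reduced the cost of standard Bayesian cubature to $\mathcal{O}(J^3+JN)$.
The main theorem of Karvonen, S\"arkk\"a and Oates \cite[Theorem~2]{KSO} achieves this for Bayes--Sard cubature, and we know of no later improvement for general unions of orbits.
The term $JN$ counts the kernel evaluations that go into a reduced $J\times J$ matrix.
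It is identified as the usual bottleneck in \cite[Section~3.4]{Karvonen2018}, where one example has $J=832$ and $N=15{,}005{,}761$.

This article determines how far the term $JN$ can be lowered.
\emph{First}, for all product kernels we replace it by
\begin{equation}\label{eq:headline}
J^2N^{(\gamma+o(1))/\log\log N},
\end{equation}
with no approximation and no condition on the generators (Theorem~\ref{thm:product}).
The constant $\gamma<\log2$ is defined in \eqref{eq:gamma}.
Including the summation of the data, the posterior then costs $\mathcal{O}(J^3+N)$.
\emph{Second}, for products of half-integer Mat\'ern kernels and trends of bounded degree we improve \eqref{eq:headline} to $J^2(\log N)^{\mathcal{O}(1)}$.
\emph{Third}, we extend \eqref{eq:headline}, at high but finite accuracy, to every continuous isotropic positive-definite kernel on $\R^m$ (Theorem~\ref{thm:iso} and Corollary~\ref{cor:iso}).
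\emph{Fourth}, we prove two lower bounds.
The order $JN$ is optimal for exact computation when the kernel can only be evaluated (Theorem~\ref{thm:blackbox}), and the constant $\gamma$ is optimal for the Gaussian kernel (Theorem~\ref{thm:gauss}).

Our starting point is the known fact that a product kernel averaged over permutations is a permanent.
Klus et al.\ \cite[Lemma~4.7]{Klus2021} state this for the Gaussian kernel, and averaged product kernels appear in the integration of permutation-invariant functions \cite{Nuyens2017}.
Here the integrand need not have any symmetry.
Other borrowed techniques are credited where they are used.

Section~\ref{sec:background} recalls the result of \cite{KSO} and fixes the cost model.
Product and isotropic kernels are treated in Sections~\ref{sec:product} and~\ref{sec:iso}, and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:discussion} discusses limitations.

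\section{Background}\label{sec:background}

\subsection{Bayes--Sard Cubature}

Let $k$ be a strictly positive-definite kernel on $M$ with $\int_M k(\b{x},\b{x})\,\mathrm{d}\nu(\b{x})<\infty$.
Put $k_\nu(\b{x})=I(k(\b{x},\cdot))$ and $k_{\nu,\nu}=I(k_\nu)$.
Let $\pi$ be a space of integrable functions with basis $\phi_1,\ldots,\phi_Q$.
The set $X=\{\b{x}_1,\ldots,\b{x}_N\}\subset M$ is \emph{$\pi$-unisolvent} if no non-zero element of $\pi$ vanishes on it.
In that case the system
\[
\begin{bmatrix}\b{K}_X&\b{\Phi}_X\\ \b{\Phi}_X^\T&\b{0}\end{bmatrix}
\begin{bmatrix}\b{w}\\ \b{w}^\pi\end{bmatrix}
=\begin{bmatrix}\b{k}_{\nu,X}\\ \b{\phi}_\nu\end{bmatrix},
\]
whose blocks have the entries $k(\b{x}_i,\b{x}_j)$, $\phi_j(\b{x}_i)$, $k_\nu(\b{x}_i)$ and $I(\phi_j)$, has a unique solution.
The Bayes--Sard posterior for $I(f^\dagger)$ is Gaussian, with mean and variance
\[
\mu_N(f^\dagger)=\sum_{i=1}^Nw_if^\dagger(\b{x}_i),\qquad
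\sigma_N^2=k_{\nu,\nu}-\b{w}^\T\b{k}_{\nu,X}-(\b{w}^\pi)^\T\b{\phi}_\nu .
\]
The choice $\pi=\{0\}$ gives standard Bayesian cubature with zero prior mean.

\subsection{Symmetry Properties}

Let $G$ be the group of the $2^mm!$ signed permutation matrices of order $m$.
The domain, measure and kernel are \emph{fully symmetric} if each $\b{P}\in G$ preserves $M$ and $\nu$ and satisfies $k(\b{P}\b{x},\b{P}\b{y})=k(\b{x},\b{y})$.
The orbit $[\b{\lambda}]=G\b{\lambda}$ is the \emph{fully symmetric set} with \emph{generator} $\b{\lambda}$.
We take generators to be non-negative, and write $[\b{\lambda}]^+$ for the set of permutations of $\b{\lambda}$.

Suppose that $\b{\lambda}$ has $s=s(\b{\lambda})$ non-zero entries, and that its distinct non-zero values have multiplicities $r_1\geq\cdots\geq r_l$.
With the notation $(m)_s=m(m-1)\cdots(m-s+1)$,
\begin{equation}\label{eq:size}
\#[\b{\lambda}]=2^s\,\#[\b{\lambda}]^+=\frac{2^s(m)_s}{r_1!\cdots r_l!}.
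\end{equation}

\subsection{Fully Symmetric Bayes--Sard Cubature}

We work throughout under the hypotheses of \cite[Theorem~2]{KSO}.

\begin{assumption}\label{ass}
The domain $M$, the measure $\nu$ and the kernel $k$ are fully symmetric.
The set $X$ is the disjoint union of $[\b{\lambda}^1],\ldots,[\b{\lambda}^J]$ and is $\pi$-unisolvent.
The space $\pi$ is spanned by the monomials $\b{x}^{\b{\beta}}$ with $\b{\beta}$ in the disjoint union of $[\b{\alpha}^1]^+,\ldots,[\b{\alpha}^{J_\alpha}]^+$, where $J_\alpha\geq0$ and the multi-indices $\b{\alpha}^i$ have even entries.
\end{assumption}

Let $n_j=\#[\b{\lambda}^j]$ and define
\[
\bar K_{ij}=\frac1{\#G}\sum_{\b{P}\in G}k(\b{\lambda}^i,\b{P}\b{\lambda}^j),\qquad
\bar\Phi_{ji}=\frac1{\#G}\sum_{\b{P}\in G}(\b{P}\b{\lambda}^j)^{\b{\alpha}^i},\qquad
\b{A}=\begin{bmatrix}\bar{\b{K}}&\bar{\b{\Phi}}\\ \bar{\b{\Phi}}^\T&\b{0}\end{bmatrix}.
\]
Let $\b{c}\in\R^{J+J_\alpha}$ list the numbers $k_\nu(\b{\lambda}^j)$ followed by the numbers $I(\b{x}^{\b{\alpha}^i})$.

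\begin{theorem}[Karvonen, S\"arkk\"a and Oates \cite{KSO}]\label{thm:kso}
Under Assumption~\ref{ass}, let $\b{z}$ solve $\b{A}\b{z}=\b{c}$ and let $\b{v}$ consist of its first $J$ entries. Then
\[
\mu_N(f^\dagger)=\sum_{j=1}^J\frac{v_j}{n_j}\sum_{\b{x}\in[\b{\lambda}^j]}f^\dagger(\b{x}),\qquad
\sigma_N^2=k_{\nu,\nu}-\b{c}^\T\b{z}.
\]
\end{theorem}

This is the system of \cite{KSO} with its unknowns multiplied by $n_j$ and $\#[\b{\alpha}^i]^+$, which makes the matrix symmetric.
The matrix $\bar{\b{K}}$ is positive-definite, being the Gram matrix of the normalised indicators of the sets $[\b{\lambda}^j]$ in the inner product defined by $\b{K}_X$.
The columns of $\bar{\b{\Phi}}$ list the values of linearly independent $G$-invariant elements of $\pi$, and so are independent by unisolvency.
Hence $\b{A}$ is invertible and $J_\alpha\leq J$.
Once $\b{A}$ is known, $\b{z}$ and $\sigma_N^2$ cost $\mathcal{O}(J^3)$.

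\subsection{Cost Model}

An \emph{operation} is a real arithmetic operation, a comparison, an integer power, an exponential, or an evaluation of one of the functions of one or two real variables that define the kernel.
Real constants are free.
Generators and multi-indices are stored through their non-zero entries, and a program may depend on $m$ and on their multiplicities.
As in \cite{Karvonen2018,KSO}, the integrals in $\b{c}$ and $k_{\nu,\nu}$ are regarded as known.
We assume $N\geq16$, so that $\log\log N>1$.
Then $X$ contains a non-zero orbit, which spans $\R^m$, and hence $m\leq N$.

The \emph{permanent} of a $d\times d$ matrix is $\per\b{Z}=\sum_{\tau}\prod_{i}Z_{i,\tau(i)}$, the sum being over all permutations.
Let $C(d)$ be the least size of a circuit that computes this polynomial from the entries and real constants by additions, subtractions and multiplications. Define
\begin{equation}\label{eq:gamma}
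\gamma:=\limsup_{d\to\infty}\frac{\log C(d)}{d}.
\end{equation}
Ryser's formula \cite{Ryser1963} gives $\gamma\leq\log2$.
Curticapean \cite{Curticapean2026} recently showed that the inequality is strict, and \cite{Perm2026} gives $\gamma<\log1.9845$.
None of our proofs depends on the value of $\gamma$.

\section{Product Kernels}\label{sec:product}

In this section we express the entries of $\b{A}$ as permanents of order $m$, and then reduce the order to about $\log N/\log\log N$, however large $m$ is.

\subsection{Orbit Averages as Permanents}

By a \emph{product kernel} we mean one of the form
\begin{equation}\label{eq:product}
k(\b{x},\b{y})=\prod_{i=1}^m\kappa(x_i,y_i),\qquad \kappa(x,y)=\kappa(y,x)=\kappa(-x,-y),
\end{equation}
where $x$ and $y$ range over a symmetric interval.
Let $h$ be a function of two variables with values in a commutative real algebra $\mathcal{R}$ with unit.
For $\b{a},\b{b}\in[0,\infty)^m$ write
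\[
\langle\b{a},\b{b}\rangle_h:=\frac1{m!}\per\big[h(a_i,b_j)\big]_{i,j=1}^m
=\frac1{\#[\b{b}]^+}\sum_{\b{y}\in[\b{b}]^+}\prod_{i=1}^mh(a_i,y_i),
\]
with the value $1$ if $m=0$.
This is unchanged when either vector is permuted.
The main case is $\mathcal{R}=\R$, but Section~\ref{sec:iso} needs a larger algebra.

A uniformly random element of $G$ consists of a uniform permutation and $m$ independent signs.
Averaging over the signs first gives, also for $\mathcal{R}$-valued $\kappa$,
\begin{equation}\label{eq:per}
\frac1{\#G}\sum_{\b{P}\in G}\prod_{i=1}^m\kappa\big(a_i,[\b{P}\b{b}]_i\big)=\langle\b{a},\b{b}\rangle_h,\qquad
h(x,y)=\frac{\kappa(x,y)+\kappa(x,-y)}2 .
\end{equation}
Since the exponents are even, we likewise have
\begin{equation}\label{eq:perphi}
\bar\Phi_{ji}=\langle\b{\lambda}^j,\b{\alpha}^i\rangle_{h}\quad\text{for}\quad h(x,y)=x^y,\quad 0^0=1 .
\end{equation}

A real symmetric function $h$ is \emph{semiseparable of order $p$} if there are $\R^p$-valued functions $\b{f}$ and $\b{g}$, which we assume can be evaluated, such that
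\[
h(x,y)=\b{f}(x)^\T\b{g}(y)\quad\text{whenever}\quad 0\leq x\leq y .
\]
The Mat\'ern kernel of smoothness $p-\frac12$ is $\kappa(x,y)=\chi(|x-y|)\mathrm{e}^{-\theta|x-y|}$, where $\chi$ is a polynomial of degree $p-1$.
Its function $h$ in \eqref{eq:per} is semiseparable of order $p$, with $g_t(y)=y^{t-1}\mathrm{e}^{-\theta y}$.

\subsection{A Symmetry Exploit for Product Kernels}

The main result rests on five lemmas.
The first shows that the multi-indices are no more complicated than the points.

\begin{lemma}\label{lem:alpha}
Under Assumption~\ref{ass}, $\#[\b{\alpha}^i]\leq N$ for every $i$.
\end{lemma}

\begin{proof}
Let $s=s(\b{\alpha}^i)$.
By unisolvency the monomials $\b{x}^{\b{\beta}}$, $\b{\beta}\in[\b{\alpha}^i]^+$, are linearly independent on $X$.
They are invariant under sign changes and vanish at points with fewer than $s$ non-zero entries.
Their number is therefore at most the number of non-negative points of $X$ with at least $s$ non-zero entries, which is at most $2^{-s}N$.
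Now use \eqref{eq:size}.
\end{proof}

The second says that a generator has few entries apart from its most frequent values.
Our use of it imitates the proof of Wigert's bound for the divisor function \cite[Theorem~317]{HardyWright}.

\begin{lemma}\label{lem:count}
If $\#[\b{\lambda}]\leq N$, then $s(\b{\lambda})\leq\log_2N$ and $\sum_{t>T}r_t\leq\log N/\log(2T)$ for every integer $T\geq1$.
\end{lemma}

\begin{proof}
We have $r_1+\cdots+r_t\geq tr_t$, and $\binom nr\geq(n/r)^r$ for $n\geq r\geq1$. Hence \eqref{eq:size} gives
\[
N\geq\frac{2^ss!}{r_1!\cdots r_l!}=2^s\prod_{t=1}^l\binom{r_1+\cdots+r_t}{r_t}\geq\prod_{t=1}^l(2t)^{r_t}.
\]
Both claims follow on taking logarithms.
\end{proof}

The third is the familiar generating function method for permanents with repeated columns (compare \cite{Barvinok1996}), arranged so that the zeros cost almost nothing.
In this lemma and the next, evaluations of $h$ and arithmetic in $\mathcal{R}$ count as operations.

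\begin{lemma}\label{lem:dp}
Let $\b{a},\b{b}\in[0,\infty)^m$ each have at most $s$ non-zero entries.
Let $\beta_1,\ldots,\beta_l$ be the distinct non-zero values in $\b{b}$, with multiplicities $r_1,\ldots,r_l$.
Then $\langle\b{a},\b{b}\rangle_h$ can be computed in $\mathcal{O}\big((s+1)^2\prod_t(r_t+1)+\log(m+1)\big)$ operations.
\end{lemma}

\begin{proof}
The quantity $\#[\b{b}]^+\langle\b{a},\b{b}\rangle_h$ is the coefficient of $\xi_1^{r_1}\cdots\xi_l^{r_l}$ in
\[
\prod_{i=1}^m\bigg(h(a_i,0)+\sum_{t=1}^lh(a_i,\beta_t)\xi_t\bigg).
\]
It suffices to store the $\prod_t(r_t+1)$ coefficients of the monomials $\b{\xi}^{\b{e}}$ with $\b{e}\leq\b{r}$.
Let $m_0$ be the number of zeros in $\b{a}$.
In the product of the corresponding factors, the coefficient of $\b{\xi}^{\b{e}}$ is zero if $|\b{e}|>m_0$, and otherwise equals
\[
(m_0)_{|\b{e}|}\,h(0,0)^{m_0-|\b{e}|}\prod_{t=1}^l\frac{h(0,\beta_t)^{e_t}}{e_t!}.
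\]
The at most $s+1$ consecutive powers of $h(0,0)$ cost $\mathcal{O}(s+\log(m+1))$, after which each coefficient costs $\mathcal{O}(s+1)$.
There remain at most $s$ factors, and multiplication by one of them costs $\mathcal{O}(l+1)$ per coefficient.
\end{proof}

The fourth lemma is the central step.
It absorbs all frequent values into a rank-one perturbation of a small matrix.

\begin{lemma}\label{lem:compress}
There is a function $\Gamma(N)=N^{(\gamma+o(1))/\log\log N}$, depending only on $N$, with the following property.
If $\b{a},\b{b}\in[0,\infty)^m$ and each of $m$, $\#[\b{a}]$ and $\#[\b{b}]$ is at most $N$, then $\langle\b{a},\b{b}\rangle_h$ can be computed in $\Gamma(N)$ operations.
\end{lemma}

\begin{proof}
Put
\[
L=\frac{\log N}{\log\log N},\qquad T=\bigg\lceil\frac{\log N}{(\log\log N)^3}\bigg\rceil,\qquad
d=\min\bigg\{m,\bigg\lfloor\frac{\log N}{\log(2T)}\bigg\rfloor\bigg\}.
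\]
Then $d\leq(1+o(1))L$ and $(\log N)^{\mathcal{O}(T)}=\mathrm{e}^{o(L)}$.
By Lemma~\ref{lem:count} we may permute the entries so that $\b{a}=(\b{a}',\b{a}'')$ and $\b{b}=(\b{b}',\b{b}'')$, where $\b{a}'$ and $\b{b}'$ have length $d$ and each of $\b{a}''$ and $\b{b}''$ takes at most $T$ non-zero values.
Let $x_i$ be the distinct values in $\b{a}''$, including zero if it occurs, and let $\rho_i$ be their multiplicities.
Define $y_t$ and $\tau_t$ in the same way for $\b{b}''$.
With one indeterminate for each of these values, set
\[
F(\b{\xi},\b{\eta})=\per\bigg[h(a'_p,b'_q)+\Big(\sum_th(a'_p,y_t)\eta_t\Big)\Big(\sum_ih(x_i,b'_q)\xi_i\Big)\bigg]_{p,q=1}^d .
\]
Let $F_{\b{e},\b{f}}$ be the coefficient of $\b{\xi}^{\b{e}}\b{\eta}^{\b{f}}$.
Let $\b{a}''_{\b{e}}$ be $\b{a}''$ with $e_i$ copies of each $x_i$ deleted, and define $\b{b}''_{\b{f}}$ similarly.
We claim that
\begin{equation}\label{eq:compress}
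\langle\b{a},\b{b}\rangle_h=\sum_{j=0}^{d}\ \sum_{\substack{\b{e}\leq\b{\rho},\ \b{f}\leq\b{\tau}\\ |\b{e}|=|\b{f}|=j}}
\frac{F_{\b{e},\b{f}}}{j!}\cdot\frac{\prod_i(\rho_i)_{e_i}\prod_t(\tau_t)_{f_t}}{(m)_{d+j}}\,
\langle\b{a}''_{\b{e}},\b{b}''_{\b{f}}\rangle_h .
\end{equation}

Indeed, $m!\langle\b{a},\b{b}\rangle_h$ is a weighted sum over perfect matchings between the positions of $\b{a}$ and those of $\b{b}$.
If exactly $j$ positions of $\b{a}'$ are matched into $\b{b}''$, then exactly $j$ positions of $\b{b}'$ are matched into $\b{a}''$.
Such a matching is specified by three successive choices.
\begin{itemize}
\item[(a)] Choose a matching of size $d-j$ between $\b{a}'$ and $\b{b}'$, a value $y_t$ for each unmatched position of $\b{a}'$, and a value $x_i$ for each unmatched position of $\b{b}'$.
Let $f_t$ and $e_i$ be the numbers of times these values are chosen.
The expansion of $F$ contains the weight of this choice once for each bijection between the two sets of $j$ unmatched positions.
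The total weight for given $\b{e}$ and $\b{f}$ is thus $F_{\b{e},\b{f}}/j!$.
\item[(b)] Choose distinct partners in $\b{a}''$ and $\b{b}''$ that carry the selected values.
There are $\prod_i(\rho_i)_{e_i}\prod_t(\tau_t)_{f_t}$ ways to do so.
\item[(c)] Match the remaining positions. The total weight is $(m-d-j)!\,\langle\b{a}''_{\b{e}},\b{b}''_{\b{f}}\rangle_h$.
\end{itemize}
Multiplying these quantities and dividing by $m!$ proves \eqref{eq:compress}.

To find $F$, run a circuit of size $C(d)$ over $\mathcal{R}[\b{\xi},\b{\eta}]$ modulo the monomials of degree greater than $2d$.
An element of this algebra has at most $(2d+1)^{2T+2}$ coefficients, so each gate costs $(\log N)^{\mathcal{O}(T)}$.
The sum \eqref{eq:compress} has $(\log N)^{\mathcal{O}(T)}$ terms, and by Lemmas~\ref{lem:count} and~\ref{lem:dp} each costs $(\log N)^{\mathcal{O}(T)}$.
The total is $(C(d)+1)\mathrm{e}^{o(L)}$.
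For every $\delta>0$ there is $c_\delta$ with $C(d)+1\leq c_\delta\mathrm{e}^{(\gamma+\delta)d}$ for all $d$.
The total is therefore at most $\mathrm{e}^{(\gamma+o(1))L}$.
\end{proof}

The last lemma is an application of Wick's rule for creation and annihilation operators.
The principle that rank structure makes permanents tractable is not new; see \cite{Barvinok1996,Flarup2008,Anwar2026}.
We need a version whose cost depends only on the number of non-zero entries.

\begin{lemma}\label{lem:semi}
Let $h$ be semiseparable of order $p$, and let $\b{a},\b{b}\in[0,\infty)^m$ each have at most $s$ non-zero entries.
Then $\langle\b{a},\b{b}\rangle_h$ can be computed in $\mathcal{O}((s+1)^{2p})$ operations, with a constant that depends only on $p$.
\end{lemma}

\begin{proof}
On polynomials in $\b{\xi},\b{\eta}\in\R^p$ define the operators
\[
\mathsf{A}(x)=\b{f}(x)^\T\b{\xi}+\b{g}(x)^\T\nabla_{\b{\eta}},\qquad
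\mathsf{B}(x)=\b{f}(x)^\T\b{\eta}+\b{g}(x)^\T\nabla_{\b{\xi}},
\]
where the first terms act by multiplication.
List the $2m$ entries of $\b{a}$ and $\b{b}$ in non-decreasing order, with the zeros of $\b{a}$ first.
Starting from the polynomial $1$, go through the list, applying $\mathsf{A}(x)$ for an entry $x$ of $\b{a}$ and $\mathsf{B}(x)$ for an entry $x$ of $\b{b}$.
By the product rule, each entry either creates a linear factor or removes one that an earlier entry of the other vector created.
When $y$ removes the factor created by $x\leq y$, the result is $\b{f}(x)^\T\b{g}(y)=h(x,y)$.
The constant term at the end collects the cases in which all factors have been removed.
These are the perfect matchings, so the constant term is $m!\langle\b{a},\b{b}\rangle_h$.

Let $\b{a}$ and $\b{b}$ have $m_a$ and $m_b$ zeros.
By the binomial theorem, the polynomial obtained after the zeros have been processed is
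\[
\sum_{i=0}^{\min\{m_a,m_b\}}\binom{m_a}{i}\binom{m_b}{i}\,i!\,h(0,0)^i\,\big(\b{f}(0)^\T\b{\xi}\big)^{m_a-i}\big(\b{f}(0)^\T\b{\eta}\big)^{m_b-i}.
\]
We start the computation from this polynomial divided by $m!$.
At most $s$ derivatives in each of $\b{\xi}$ and $\b{\eta}$ remain to be taken, so monomials of degree greater than $s$ in either group may be discarded from now on.
This leaves at most $s+1$ values of $i$, all with $i\geq m-2s$, and the scalar factor of each costs $\mathcal{O}(s+1)$ after cancellation of factorials.
At any stage, the degree in $\b{\xi}$ minus the degree in $\b{\eta}$ is the same for all monomials.
Hence at most $(s+1)^{2p-1}$ monomials are stored.
Each is initialised in $\mathcal{O}(s+p)$ operations, and each of the at most $2s$ remaining operators costs $\mathcal{O}(p)$ per monomial.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:product}
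Suppose that Assumption~\ref{ass} holds and that $k$ is a product kernel \eqref{eq:product}.
\begin{itemize}
\item[(i)] The $J$ weights and the variance $\sigma_N^2$ of the Bayes--Sard cubature method can be computed exactly in
\[
\mathcal{O}(J^3)+J^2N^{(\gamma+o(1))/\log\log N}
\]
operations. The bound is uniform in the dimension, the generators, the kernel and $\pi$.
\item[(ii)] Suppose in addition that the function $h$ in \eqref{eq:per} is semiseparable of order $p$, and that no entry of any $\b{\alpha}^i$ exceeds $2q$. Then, for fixed $p$ and $q$, the cost is
\[
\mathcal{O}\big(J^3+J^2(\log N)^{2p}+JJ_\alpha(\log N)^{q+2}\big).
\]
\end{itemize}
Given the values of $f^\dagger$ on $X$, the posterior mean and variance together cost $\mathcal{O}(J^3+N)$.
\end{theorem}

\begin{proof}
The matrices $\bar{\b{K}}$ and $\bar{\b{\Phi}}$ have $J^2+JJ_\alpha\leq2J^2$ entries, given by \eqref{eq:per} and \eqref{eq:perphi}.
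By Lemma~\ref{lem:alpha}, every vector in these formulae generates a set of at most $N$ points.
Lemma~\ref{lem:compress} thus applies to each entry.
The numbers $n_j$ are found from \eqref{eq:size} in $\mathcal{O}(\log N)$ operations each, and (i) follows from Theorem~\ref{thm:kso}.

For (ii), all these vectors have at most $\log_2N$ non-zero entries by Lemma~\ref{lem:count}.
Use Lemma~\ref{lem:semi} for $\bar{\b{K}}$.
For $\bar{\b{\Phi}}$ use Lemma~\ref{lem:dp} with $\b{b}=\b{\alpha}^i$, which takes at most $q$ non-zero values.

The mean requires a further $\mathcal{O}(N)$ operations.
The second term in (i) is $\mathcal{O}(J^2N^{1/3})$, and $J^2N^{1/3}\leq J^3+N$, which gives the final claim.
\end{proof}

\begin{remark}
The only non-explicit ingredient is the choice of circuits attaining $\gamma$, and any explicit family may be substituted with its own exponent.
Since $\prod_t(r_t+1)\leq(s+1)^T2^{\sum_{t>T}r_t}$, Lemma~\ref{lem:dp} by itself gives (i) with $\log2$ in place of $\gamma$.
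That version adds only non-negative terms if $h\geq0$, and is the natural one to implement.
For $m=10$ and distinct non-zero entries it makes ten passes over an array of length $1{,}024$, whereas the corresponding sum in \cite{KSO} has $3{,}715{,}891{,}200$ terms.
\end{remark}

\begin{remark}
Additive and ANOVA kernels of order $q$ are linear combinations of the coefficients of $1,\zeta,\ldots,\zeta^q$ in $\prod_i(1+\zeta\kappa(x_i,y_i))$.
Taking $\mathcal{R}=\R[\zeta]/(\zeta^{q+1})$ extends (i) to them, with a factor $(q+1)^2$ in the second term.
The multi-output system for $D$ integrands in \cite[Theorem~3]{KSO} is built from $D^2J^2$ orbit sums of a scalar kernel.
If that kernel is a product, Lemma~\ref{lem:compress} gives the weights at cost $\mathcal{O}(D^3J^3+D^2J^2\Gamma(N))$.
\end{remark}

\section{Isotropic Kernels}\label{sec:iso}

We next reduce isotropic kernels to products.
Expansions in Gaussians on a geometric range of scales are a standard way to do this for particular functions \cite{Beylkin2010}.
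The construction below applies to every positive-definite radial function and uses only its values.

\subsection{Approximation of Radial Functions}

For an integer $d\geq1$, let $\Psi_d$ be the class of continuous functions $\psi\colon[0,\infty)\to\R$ such that $\psi(0)=1$ and $\psi(\|\b{x}-\b{y}\|^2)$ is positive-semidefinite on $\R^{2d+2}$.
Such a function satisfies $|\psi|\leq1$.
A normalised continuous isotropic positive-definite kernel on $\R^m$ has its profile in $\Psi_d$ for all $d\leq m/2-1$.
The Mat\'ern and inverse multiquadric profiles belong to every $\Psi_d$.
Schoenberg \cite{Schoenberg1938} observed that positive-definiteness in high dimensions forces smoothness, and we need a quantitative form of this.

\begin{lemma}\label{lem:deriv}
If $\psi\in\Psi_d$, then $\psi\in C^d(0,\infty)$ and $|\psi^{(d)}(u)|\leq d!\,u^{-d}$ for $u>0$.
\end{lemma}

\begin{proof}
Let $\mathsf{J}_n$ be the Bessel function of integer order $n$, so that $|\mathsf{J}_n|\leq1$ on $\R$.
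Schoenberg's representation \cite[Theorem~1]{Schoenberg1938} in dimension $2d+2$ states that $\psi(u)=\int\omega(tu)\,\mathrm{d}\mu(t)$ for a probability measure $\mu$ on $[0,\infty)$, where
\[
\omega(u)=d!\,u^{-d/2}\mathsf{J}_d(2\sqrt u)=d!\sum_{i\geq0}\frac{(-u)^i}{i!\,(i+d)!}.
\]
Termwise differentiation gives $u^j\omega^{(j)}(u)=(-1)^jd!\,u^{(j-d)/2}\mathsf{J}_{d+j}(2\sqrt u)$.
For $j\leq d$ this is continuous at zero and at most $d!$ in modulus for $u\geq1$, hence bounded.
For $j=d$ it is at most $d!$ in modulus everywhere.
Since $\partial_u^j\omega(tu)=u^{-j}(tu)^j\omega^{(j)}(tu)$, we may differentiate $d$ times under the integral, and the bound follows.
\end{proof}

We now blend local polynomial interpolants using gamma probabilities, as in the Post--Widder inversion formula.

\begin{lemma}\label{lem:approx}
Let $\psi\in\Psi_d$ and $0<u_-\leq u_+$, and let $B\geq1$ be an integer.
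Put $S=2B^2d$ and $R=\lceil B(2+\log(u_+/u_-))\rceil$.
In $\mathcal{O}(RS^2)$ operations one can compute numbers $t_j>0$ and polynomials $q_j$ of degree less than $S+d$ such that $\tilde\psi(u)=\sum_{j=0}^R\mathrm{e}^{-t_ju}q_j(u)$ satisfies
\[
\tilde\psi(0)=0\quad\text{and}\quad|\psi(u)-\tilde\psi(u)|\leq4(\mathrm{e}^2/B)^d\quad\text{for }u\in[u_-,u_+].
\]
\end{lemma}

\begin{proof}
Let $u_j=u_-\mathrm{e}^{j/B-1}$, so that $u_0=u_-/\mathrm{e}$ and $u_R\geq\mathrm{e}u_+$.
For $0\leq j<R$, let $p_j$ be the polynomial of degree less than $d$ that interpolates $\psi$ at $d$ distinct points of $[u_j,u_{j+1}]$.
Let $Z$ have the gamma distribution with shape $S$ and rate $S$.
With $t_j=S/u_j$, define
\[
g_j(u)=\mathbb{P}(u/Z<u_j)=\mathrm{e}^{-t_ju}\sum_{i=0}^{S-1}\frac{(t_ju)^i}{i!},\qquad
\tilde\psi=\sum_{j=0}^{R-1}(g_{j+1}-g_j)\,p_j .
\]
This function has the required form and cost, and it vanishes at zero because $g_j(0)=1$ for all $j$.

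Let $Y=\max\{Z,1/Z\}$ and $n=Bd\leq S/2$.
Using $(1-x)^{-1}\leq\mathrm{e}^{2x}$ on $[0,\frac12]$, we see that both
\[
\mathbb{E}Z^n=\prod_{i=0}^{n-1}(1+i/S)\quad\text{and}\quad\mathbb{E}Z^{-n}=\prod_{i=1}^n(1-i/S)^{-1}
\]
are at most $\mathrm{e}^{2n^2/S}=\mathrm{e}^d$. Hence $\mathbb{E}Y^{Bd}\leq2\mathrm{e}^d$.

Fix $u\in[u_-,u_+]$.
Then $\tilde\psi(u)$ is the expectation of the random variable that equals $p_j(u)$ if $u/Z\in[u_j,u_{j+1})$ for some $0\leq j<R$, and equals zero otherwise.
In the first case, $u$ and the interpolation points of $p_j$ lie in an interval $[c,cW]$ with $c>0$ and $W=\mathrm{e}^{1/B}Y$.
The interpolation remainder formula, Lemma~\ref{lem:deriv} and Bernoulli's inequality give
\[
|\psi(u)-p_j(u)|\leq(W-1)^d\leq(W^B/B)^d=(\mathrm{e}/B)^dY^{Bd}.
\]
This case contributes at most $2(\mathrm{e}^2/B)^d$ to the error.
In the second case $Y\geq\mathrm{e}$, which by Markov's inequality has probability at most $2\mathrm{e}^{d-Bd}\leq2B^{-d}$.
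Since $|\psi(u)|\leq1$, the claim follows.
\end{proof}

\subsection{A Symmetry Exploit for Isotropic Kernels}

Suppose that we are given $u_\pm>0$ with $u_-\leq\|\b{x}-\b{y}\|^2\leq u_+$ for all distinct $\b{x},\b{y}\in X$, and put $\Delta=u_+/u_-$.
One may take $u_+=4\max_j\|\b{\lambda}^j\|^2$, and for $\sqrt{u_-}$ the smallest gap in the set formed by zero and the entries of all the generators.

\begin{theorem}\label{thm:iso}
Suppose that Assumption~\ref{ass} holds, that $k(\b{x},\b{y})=\psi(\|\b{x}-\b{y}\|^2)$ with $\psi\in\Psi_d$, and that $0<\varepsilon<1$. In
\[
\mathcal{O}\big(J^2\,\Gamma(N)\,d^2\varepsilon^{-5/d}\log(2\Delta)\big)
\]
operations one can compute $\bar{\b{\Phi}}$ exactly, together with a symmetric matrix $\tilde{\b{K}}$ such that $|\tilde K_{ij}-\bar K_{ij}|\leq\varepsilon$ for all $i$ and $j$.

If $\delta:=J\varepsilon\|\b{A}^{-1}\|\leq\frac12$ in the spectral norm, the system of Theorem~\ref{thm:kso} remains non-singular when $\bar{\b{K}}$ is replaced by $\tilde{\b{K}}$.
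Its solution $\tilde{\b{z}}$ defines a rule that is exact on $\pi$, and with $\tilde\sigma_N^2=k_{\nu,\nu}-\b{c}^\T\tilde{\b{z}}$,
\[
\|\tilde{\b{z}}-\b{z}\|\leq2\delta\|\b{z}\|,\qquad|\tilde\sigma_N^2-\sigma_N^2|\leq2J\varepsilon\|\b{z}\|^2 .
\]
\end{theorem}

\begin{proof}
The matrix $\bar{\b{\Phi}}$ is computed as in Theorem~\ref{thm:product}.
Apply Lemma~\ref{lem:approx} with $B=\lceil\mathrm{e}^2(4/\varepsilon)^{1/d}\rceil$ and set
\[
\tilde K_{ij}=\frac{\mathbf{1}\{i=j\}}{n_i}+\frac1{\#G}\sum_{\b{P}\in G}\tilde\psi(U_{\b{P}}),\qquad U_{\b{P}}=\|\b{\lambda}^i-\b{P}\b{\lambda}^j\|^2 .
\]
We have $U_{\b{P}}=0$ only if $i=j$, and then for a fraction $1/n_i$ of the group.
The first term accounts for these elements exactly, and all other $U_{\b{P}}$ lie in $[u_-,u_+]$.
This proves the entrywise bound.

Let $t$ be one of the $R+1$ exponents in $\tilde\psi$.
Use \eqref{eq:per} over $\mathcal{R}=\R[\zeta]/(\zeta^{S+d})$ with $\kappa(x,y)=\exp((\zeta-t)(x-y)^2)$.
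Its left-hand side is
\[
\sum_{n<S+d}\frac{\zeta^n}{n!}\cdot\frac1{\#G}\sum_{\b{P}\in G}U_{\b{P}}^n\,\mathrm{e}^{-tU_{\b{P}}},
\]
so one application of Lemma~\ref{lem:compress} gives all the averages needed for this $t$.
An operation in $\mathcal{R}$ costs $\mathcal{O}(S^2)$ real operations.
Each entry therefore costs $\mathcal{O}(RS^2\Gamma(N))$, and $RS^2=\mathcal{O}(d^2\varepsilon^{-5/d}\log(2\Delta))$.

The matrix $\b{A}$ is perturbed by a matrix $\b{E}$ with $\|\b{E}\|\leq J\varepsilon$.
Invertibility and the first inequality follow from the Neumann series.
The second follows from $\tilde\sigma_N^2-\sigma_N^2=\b{z}^\T\b{A}(\b{z}-\tilde{\b{z}})=\b{z}^\T\b{E}\tilde{\b{z}}$ and $\|\tilde{\b{z}}\|\leq2\|\b{z}\|$.
The last $J_\alpha$ equations are unchanged, and by symmetry they express exactness on $\pi$.
\end{proof}

\begin{corollary}\label{cor:iso}
Fix $c>0$. Under Assumption~\ref{ass}, let $k$ be the restriction of a continuous isotropic positive-definite kernel on $\R^m$ with $k(\b{x},\b{x})=1$.
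Then the entries of $\b{A}$ can be computed to within $N^{-c}$ in
\[
\mathcal{O}(J^3)+J^2N^{(\gamma+o(1))/\log\log N}\log(2\Delta)
\]
operations.
If the profile is positive-definite in every dimension, the same bound holds for the tolerance $\exp(-(\log N)^c)$.
\end{corollary}

\begin{proof}
Fixed powers of $\log N$ are absorbed by the $o(1)$ term.
The second claim thus follows from Theorem~\ref{thm:iso} with $d=\lceil\log(1/\varepsilon)\rceil$.

Now let $\varepsilon=N^{-c}$.
If $N\leq J^{3/2}$ or $m\leq3$, direct summation costs $\mathcal{O}(J^3)$.
Otherwise $N\leq(N/J)^3\leq(2m)^{3m}$, and we take $d=\min\{\lceil\log(1/\varepsilon)\rceil,\lfloor m/2\rfloor-1\}$.
If the minimum is the first number, then $\varepsilon^{-5/d}\leq\mathrm{e}^5$.
If it is the second, then $d\geq m/5$ and $m=\mathcal{O}(\log N)$, so $\varepsilon^{-5/d}\leq(2m)^{75c}=(\log N)^{\mathcal{O}(1)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

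In this section $M=\R^m$, $\nu$ is the standard Gaussian measure, and $\pi$ is either $\{0\}$ or the space of constants.
For the kernel $\exp(-t\|\b{x}-\b{y}\|^2)$,
\begin{equation}\label{eq:means}
k_\nu(\b{x})=(1+2t)^{-m/2}\exp\bigg(-\frac{t\|\b{x}\|^2}{1+2t}\bigg),\qquad k_{\nu,\nu}=(1+4t)^{-m/2}.
\end{equation}
If $\bar{\b{K}}$ is replaced by $\bar{\b{K}}+\theta\b{E}$ while all other data are fixed, differentiation of $\sigma_N^2=k_{\nu,\nu}-\b{c}^\T\b{A}^{-1}\b{c}$ gives
\begin{equation}\label{eq:variation}
\frac{\mathrm{d}\sigma_N^2}{\mathrm{d}\theta}\bigg|_{\theta=0}=\b{v}^\T\b{E}\b{v}.
\end{equation}

\begin{lemma}\label{lem:generic}
Let $k$ be fully symmetric and strictly positive-definite, with $k$ and $k_\nu$ real-analytic and $k_\nu>0$.
The following hold for all $(\b{\lambda}^1,\ldots,\b{\lambda}^J)$ in an open subset of $(0,\infty)^{mJ}$ of full Lebesgue measure.
\begin{itemize}
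\item[(a)] The sets $[\b{\lambda}^j]$ are disjoint and each has $\#G$ points.
\item[(b)] The numbers $\|\b{\lambda}^i-\b{P}\b{\lambda}^j\|^2$ with $i<j$ and $\b{P}\in G$ differ from each other and from all those with $i=j$.
\item[(c)] Every $v_j$ is non-zero.
\end{itemize}
\end{lemma}

\begin{proof}
Claims (a) and (b) fail only on the zero sets of finitely many non-zero polynomials.
Where (a) holds, Cramer's rule gives $v_j=D_j/\det\b{A}$, with $D_j$ analytic on $(0,\infty)^{mJ}$.
We have $\b{v}\neq\b{0}$, because $k_\nu>0$ if $\pi=\{0\}$ and $\sum_jv_j=1$ otherwise.
So some $D_j$ is not identically zero.
Relabelling the generators shows that the same is true of every $D_j$, and their zero sets are then closed and null.
\end{proof}

\subsection{Kernels That Can Only Be Evaluated}

The next result shows that Theorem~\ref{thm:product} cannot hold for all fully symmetric kernels, and that Theorem~\ref{thm:iso} cannot be made exact.

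\begin{theorem}\label{thm:blackbox}
Let $m\geq1$ and $J\geq2$. For almost every choice of generators the following holds.
Consider a deterministic algorithm that receives $\b{c}$ and $k_{\nu,\nu}$, may evaluate $k$ adaptively at arbitrary pairs of points, and returns $\sigma_N^2$ exactly whenever $k$ is a strictly positive-definite scale mixture of Gaussian kernels.
Then on some such kernel it makes at least $(J-1)N/2$ evaluations.
\end{theorem}

\begin{proof}
For continuous $g$ with $|g|<1$, let
\[
k_g(\b{x},\b{y})=\int_1^2\mathrm{e}^{-t\|\b{x}-\b{y}\|^2}(1+g(t))\,\mathrm{d}t .
\]
Take generators as in Lemma~\ref{lem:generic} for the kernel $k_0$, and let $\b{v}$ be the corresponding weights.
Suppose that the algorithm evaluates $k_0$ at squared distances $u_1,\ldots,u_n$, where $n<(J-1)N/2=\binom J2\#G$.
By (b), some $u_*=\|\b{\lambda}^i-\b{P}\b{\lambda}^j\|^2>0$ with $i<j$ is not among these.
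In the exponential sum
\[
E(t)=\frac1{\#G}\sum_{i',j'=1}^J\sum_{\b{P}'\in G}v_{i'}v_{j'}\exp\big(-t\|\b{\lambda}^{i'}-\b{P}'\b{\lambda}^{j'}\|^2\big),
\]
the coefficient of $\mathrm{e}^{-tu_*}$ is $2v_iv_j/\#G\neq0$.

Let $V$ be the span of $1,\mathrm{e}^{-tu_1},\ldots,\mathrm{e}^{-tu_n}$ and of the $J+1$ functions of $t$ given by \eqref{eq:means} with $\b{x}=\b{\lambda}^1,\ldots,\b{\lambda}^J$.
We claim that $E\notin V$ on $[1,2]$.
Otherwise, by analytic continuation, a non-zero exponential sum would agree on $(0,\infty)$ with a linear combination of the last $J+1$ functions.
Such a combination is $t^{-m/2}$ times a function analytic in $1/t$ near $t=\infty$.
Being non-zero, it is asymptotic to a non-zero multiple of $t^{-\beta}$ for some $\beta>0$.
The exponential sum is asymptotic to a non-zero multiple of $\mathrm{e}^{-tu}$ for some $u\geq0$, which is a contradiction.

Let $g\neq0$ be the component of $E$ orthogonal to $V$ in $L^2[1,2]$.
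For small $\theta$, the kernels $k_{\theta g}$ and $k_0$ give the same inputs and the same answers to all $n$ queries, so the algorithm returns the same number for both.
But by \eqref{eq:variation} the derivative of $\sigma_N^2$ at $\theta=0$ is $\int_1^2gE\,\mathrm{d}t=\int_1^2g^2\,\mathrm{d}t>0$.
\end{proof}

\subsection{The Gaussian Kernel}

We finally show that permanents cannot be avoided in Theorem~\ref{thm:product}(i).
The difficulty is that two generators supply only $2m$ parameters, while a matrix has $m^2$ entries and the algorithm may use exponentials freely.
We use a theorem of Ax \cite[Theorem~3]{Ax1971} in the following form.
If $y_1,\ldots,y_R$ are real-analytic functions of $\b{x}$ on a connected open set and are linearly independent over $\mathbb{Q}$ modulo constants, then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_{\R}\R(y_1,\ldots,y_R,\mathrm{e}^{y_1},\ldots,\mathrm{e}^{y_R})\geq R+\operatorname{rank}\big[\partial y_j/\partial x_i\big].
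\end{equation}
We also use simulation by truncated power series, an idea due to Strassen \cite{Strassen1973}.
Exponential gates have been eliminated before from circuits whose output is a polynomial of low degree \cite{Saha2026}. Here the output is itself transcendental.

\begin{theorem}\label{thm:gauss}
Let $k(\b{x},\b{y})=\exp(-\|\b{x}-\b{y}\|^2/2)$ and $J=2$.
Suppose that a program returns $\sigma_N^2$ exactly, in at most $T\geq1$ operations, for all generators $(\b{a},\b{b})$ in a non-empty open subset of $(0,\infty)^{2m}$.
Then $C(m)=\mathcal{O}(m^4T)$.
Consequently, $\gamma$ cannot be replaced by a smaller constant in Theorem~\ref{thm:product}(i).
\end{theorem}

\begin{proof}
Write $\b{x}=(\b{a},\b{b})$.
A continuous function on an open set either vanishes identically or has a constant non-zero sign on a smaller open set.
By shrinking the set successively, we obtain a connected open set $U$ on which every comparison has a fixed outcome and the conclusions of Lemma~\ref{lem:generic} hold.
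On $U$ the program computes a fixed sequence of analytic functions, and no divisor vanishes.
We write evaluations of $\kappa$ in terms of exponentials.
By \eqref{eq:per} and \eqref{eq:means},
\begin{equation}\label{eq:cosh}
\bar K_{12}=\frac{\mathrm{e}^{-(\|\b{a}\|^2+\|\b{b}\|^2)/2}}{m!}\per\big[\cosh(a_pb_q)\big]_{p,q=1}^m,\qquad
k_\nu(\b{a})=2^{-m/2}\mathrm{e}^{-\|\b{a}\|^2/4},
\end{equation}
with analogous formulae for $\bar K_{11}$, $\bar K_{22}$ and $k_\nu(\b{b})$.

\emph{Step 1: algebraic independence.}
Consider the monomials $x_ix_j$, $i\leq j$, together with all functions of which the program takes the exponential.
From these choose a maximal family $y_1,\ldots,y_R$ that contains all the monomials and is linearly independent over $\mathbb{Q}$ modulo constants.
Choose a positive multiple $H$ of $4$ such that every argument of an exponential is a constant plus an integer combination of the $y_j/H$.
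Put $E_j=\mathrm{e}^{y_j/H}$.
Each exponential in the program is then a constant times a product of integer powers of the $E_j$.
Therefore every function computed, and in particular every $y_j$, lies in the field $\R(\b{x},E_1,\ldots,E_R)$.
The Jacobian of the $y_j$ has rank $2m$, since they include the squares $x_i^2$.
By \eqref{eq:ax}, applied to the $y_j/H$, this field has transcendence degree at least $R+2m$.
Its $R+2m$ generators are thus algebraically independent over $\R$.

\emph{Step 2: substitution.}
Fix $\b{x}^0=(\b{a}^0,\b{b}^0)\in U$.
Let $\mathcal{S}$ be the ring of quotients of polynomials in $\b{x},E_1,\ldots,E_R$ whose denominator does not vanish at $\b{x}^0$.
It contains all functions computed by the program and the entries of $\b{A}$, $\b{A}^{-1}$ and $\b{c}$.
Let $W_{pq}=\cosh(a_p^0b_q^0)$.
Since $a_p^0b_q^0>0$, there is a real power series $\zeta_{pq}$ such that
\[
\zeta_{pq}(0)=0,\qquad\cosh\big(a_p^0b_q^0+\zeta_{pq}(w)\big)=W_{pq}+w .
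\]
Let $\b{Z}$ be an $m\times m$ matrix of indeterminates. Set $\Theta(x_i)=x_i^0$ and
\[
\Theta(E_j)=\begin{cases}E_j(\b{x}^0)\exp\big(\zeta_{pq}(tZ_{pq})/H\big)&\text{if }y_j=a_pb_q,\\ E_j(\b{x}^0)&\text{for all other }j.\end{cases}
\]
By Step 1 this defines a homomorphism on polynomials in $\b{x},E_1,\ldots,E_R$.
The constant term of $\Theta(\varphi)$ is the real number $\varphi(\b{x}^0)$, so $\Theta$ extends to a homomorphism $\mathcal{S}\to\R[\b{Z}][[t]]$.

By \eqref{eq:cosh}, $\Theta(\bar K_{12})=\Theta(\bar K_{21})=c_0\per(\b{W}+t\b{Z})$ for a constant $c_0>0$.
All other entries of $\b{A}$ and $\b{c}$ are sent to their values at $\b{x}^0$.
Hence
\[
\Theta(\sigma_N^2)=F\big(\per(\b{W}+t\b{Z})\big),
\]
where $F$ is a real rational function of one variable that is regular at $\per\b{W}$.
By \eqref{eq:variation} and Lemma~\ref{lem:generic}, $F'(\per\b{W})=2c_0v_1v_2\neq0$.

\emph{Step 3: simulation.}
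We follow the program, computing the image under $\Theta$ of each function modulo $t^{m+1}$.
An image is stored as $m+1$ polynomials in $\b{Z}$, the first of which is a real constant.
The inputs are sent to constants.
A sum or product costs $\mathcal{O}(m^2)$ gates.
A reciprocal or an integer power is obtained by substitution into a fixed Taylor polynomial of degree $m$, at a cost of $\mathcal{O}(m^3)$ gates and with no divisions.
The image of an exponential is a product of $m^2$ fixed real power series, one in each $tZ_{pq}$, and costs $\mathcal{O}(m^4)$ gates.
This gives $\Theta(\sigma_N^2)$ modulo $t^{m+1}$.
Substituting it into the Taylor polynomial of the local inverse of $F$ gives $\per(\b{W}+t\b{Z})$, in which the coefficient of $t^m$ is $\per\b{Z}$.
Thus $C(m)=\mathcal{O}(m^4T)$.

Finally, $N=2^{m+1}m!$ on $U$, so $\log N/\log\log N=(1+o(1))m$.
A bound $T\leq N^{(\gamma'+o(1))/\log\log N}$ therefore gives $C(m)\leq\mathrm{e}^{(\gamma'+o(1))m}$, whence $\gamma'\geq\gamma$.
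\end{proof}

\begin{remark}
For $\pi=\{0\}$ the variance follows from the two weights in $\mathcal{O}(1)$ operations, so the theorem applies to the weights as well.
It also separates the two parts of Theorem~\ref{thm:product}.
A polylogarithmic bound for the Gaussian kernel would give the permanent circuits of polynomial size, contrary to Valiant's conjecture \cite{Valiant1979}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The examples of fully symmetric kernels listed in \cite{KSO} are isotropic kernels, products and sums.
For each of these families we have replaced the term $JN$ by one that is subpolynomial in $N$, exactly for products and sums and to a prescribed tolerance for isotropic kernels on $\R^m$.
The points of $X$ need not be generated until the integrand is evaluated, so candidate designs can be compared through their posterior variances even when they are too large to list.

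The results have several limitations.
The $N$ integrand values are still needed for the posterior mean, and the measure is still assumed to be fully symmetric.
Our bounds count operations in exact real arithmetic, and we have reported no numerical experiments.
The conditioning of $\b{A}$ is unchanged.
For profiles that are positive-definite in every dimension it enters the cost of Theorem~\ref{thm:iso} only through $\log^2(1/\varepsilon)$, but for other profiles a tolerance $N^{-c}$ may be too coarse when $\b{A}$ is very ill-conditioned.

Two questions remain.
\emph{First}, Theorem~\ref{thm:gauss} identifies the optimal constant with $\gamma$ but does not evaluate it, and a proof that $\gamma>0$ would settle Valiant's conjecture over the reals.
\emph{Second}, the marginal likelihood of the full data depends on parts of $\b{K}_X$ that $\bar{\b{K}}$ does not record.
The selection of kernel parameters, raised in \cite{Karvonen2018,KSO}, therefore calls for additional ideas.

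\begin{thebibliography}{99}

\bibitem{Anwar2026} Anwar, M.F.: Closed formulas for the permanents of structured matrices. arXiv:2611.17812 (2026)

\bibitem{Ax1971} Ax, J.: On Schanuel's conjectures. Annals of Mathematics \textbf{93}(2), 252--268 (1971)

\bibitem{Barvinok1996} Barvinok, A.I.: Two algorithmic results for the traveling salesman problem. Mathematics of Operations Research \textbf{21}(1), 65--84 (1996)

\bibitem{Beylkin2010} Beylkin, G., Monz\'on, L.: Approximation by exponential sums revisited. Applied and Computational Harmonic Analysis \textbf{28}(2), 131--149 (2010)

\bibitem{Curticapean2026} Curticapean, R.: Get permanent results faster by counting stars. arXiv:2611.03636 (2026)

\bibitem{Flarup2008} Flarup, U., Lyaudet, L.: On the expressive power of permanents and perfect matchings of matrices of bounded pathwidth/cliquewidth. arXiv:0801.3408 (2008)

\bibitem{HardyWright} Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 6th edn. Oxford University Press (2008)

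\bibitem{Jagadeeswaran2019} Jagadeeswaran, R., Hickernell, F.J.: Fast automatic Bayesian cubature using lattice sampling. Statistics and Computing \textbf{29}, 1215--1229 (2019)

\bibitem{Karvonen2018c} Karvonen, T., Oates, C.J., S\"arkk\"a, S.: A Bayes--Sard cubature method. In: Advances in Neural Information Processing Systems, vol.~31 (2018)

\bibitem{Karvonen2018} Karvonen, T., S\"arkk\"a, S.: Fully symmetric kernel quadrature. SIAM Journal on Scientific Computing \textbf{40}(2), A697--A720 (2018)

\bibitem{KSO} Karvonen, T., S\"arkk\"a, S., Oates, C.J.: Symmetry exploits for Bayesian cubature methods. Statistics and Computing \textbf{29}, 1231--1248 (2019). arXiv:1809.10227

\bibitem{Klus2021} Klus, S., Gel{\ss}, P., N\"uske, F., No\'e, F.: Symmetric and antisymmetric kernels for machine learning problems in quantum physics and chemistry. arXiv:2103.17233 (2021)

\bibitem{Larkin1972} Larkin, F.M.: Gaussian measure in Hilbert space and applications in numerical analysis. Rocky Mountain Journal of Mathematics \textbf{2}(3), 379--421 (1972)

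\bibitem{Mahsereci2026} Mahsereci, M., Karvonen, T.: Bayesian quadrature. arXiv:2602.16218 (2026)

\bibitem{Nuyens2017} Nuyens, D., Suryanarayana, G., Weimar, M.: Construction of quasi-Monte Carlo rules for multivariate integration in spaces of permutation-invariant functions. arXiv:1507.08084 (2015)

\bibitem{Oettershagen2017} Oettershagen, J.: Construction of optimal cubature algorithms with applications to econometrics and uncertainty quantification. Ph.D. thesis, Universit\"at Bonn (2017)

\bibitem{OHagan1991} O'Hagan, A.: Bayes--Hermite quadrature. Journal of Statistical Planning and Inference \textbf{29}(3), 245--260 (1991)

\bibitem{Plumlee2014} Plumlee, M.: Fast prediction of deterministic functions using sparse grid experimental designs. Journal of the American Statistical Association \textbf{109}(508), 1581--1591 (2014)

\bibitem{Ryser1963} Ryser, H.J.: Combinatorial Mathematics. Mathematical Association of America (1963)

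\bibitem{Saha2026} Saha, B., Xu, Y., Ye, C., Yu, H.: On the computational hardness of transformers. arXiv:2603.11332 (2026)

\bibitem{Schoenberg1938} Schoenberg, I.J.: Metric spaces and completely monotone functions. Annals of Mathematics \textbf{39}(4), 811--841 (1938)

\bibitem{Strassen1973} Strassen, V.: Vermeidung von Divisionen. Journal f\"ur die reine und angewandte Mathematik \textbf{264}, 184--202 (1973)

\bibitem{Valiant1979} Valiant, L.G.: Completeness classes in algebra. In: Proceedings of the 11th ACM Symposium on Theory of Computing, pp. 249--261 (1979)

\bibitem{Perm2026} An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings. arXiv:2612.20782 (2026)

\end{thebibliography}

\end{document}
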